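\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{{\rm pa}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\tV}{\widetilde{\mathbf{V}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\kmin}{\kappa_{\min}}

\title{\bf\LARGE A Short Proof of the Regret Bound for\\ Robust Causal Bandits with Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns causal bandits whose linear structural equations deviate over time from a nominal model. Yan, Mukherjee, Var{\i}c{\i}, and Tajer showed that their Robust-LCB algorithm has regret $\tO(d^{L-\frac12}(\sqrt T+C))$, where $d$ is the maximum in-degree, $L$ is the length of the longest causal path, $T$ is the horizon, and $C$ is the deviation budget. Their proof follows the extreme eigenvalues of two random Gram matrices through time. We give a short, self-contained proof for the same algorithm, in which that analysis is replaced by one telescoping sum. The quantity that telescopes is the logarithm of the trace of the inverse Gram matrix. No matrix concentration inequality is used, and the dependence on the model constants is preserved up to logarithmic factors.
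\end{abstract}

\section{Motivation and Overview}

In a causal bandit, a learner repeatedly intervenes on a causal network, observes its nodes, and collects the value of one node as a reward. In the robust version of the problem, the mechanisms of the network can be perturbed in every round, subject to a total budget $C$. The Robust-LCB algorithm was introduced for this problem in~\cite{robust}. The main theorem of~\cite{improved} bounds its regret by $\tO(d^{L-\frac12}(\sqrt T+C))$, removing the polynomial factors in the number of nodes from the earlier bound.

\vspace{.08in}
\noindent\textbf{Motivation.} Most of the proof in~\cite{improved} is devoted to summing the widths of the confidence ellipsoids at a single node. These ellipsoids involve a weighted Gram matrix $\bV$ and its squared-weight counterpart $\tV$, and the widths are bounded through $\sqrt{\lambda_{\max}(\tV)}/\lambda_{\min}(\bV)$. Summing this ratio takes a concentration lemma for the spectra of both matrices, a union bound over rounds and sample counts, a burn-in period, a monotonicity lemma, and three integral estimates. The two lemmas are imported from~\cite{robust}. Since the theorem concerns only the expectation of a sum, it is natural to ask whether the spectra need to be controlled at all.

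\vspace{.08in}
\noindent\textbf{Contributions.} We remove all of these steps by means of two observations. (1)~The width in the direction of a sample $x$ is controlled by the scalar $h=\min\{1,\|\bV^{-1}x\|/C\}$. (2)~The conditional mean of $h$ is at most a constant times the expected decrease of $\log\tr\bV^{-1}$. The rest of the proof consists of known arguments, which we give in full. Beyond elementary linear algebra and probability, we use only Ville's maximal inequality.

\vspace{.08in}
\noindent\textbf{Related literature.} The linear model with soft interventions and the expansion of its reward over paths come from~\cite{varici}. Errors are propagated to the reward node by induction on depth in~\cite{general,improved}, and our sum over paths is that induction unrolled. The guarantees in~\cite{general,unknown} are for other algorithms and time-invariant models. We know of no proof of the theorem other than the one in~\cite{improved}.

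Lemma~\ref{lem:conf} and the error decomposition in its proof are from~\cite{robust}. They combine the weighting idea of~\cite{he}, the norm of~\cite{russac}, and the Gaussian mixture argument used in~\cite{abbasi}. For discounted linear bandits, reductions from two Gram matrices to one appear in~\cite{russac,wang}.

Tracking the trace of an inverse under rank-one updates is the barrier method of~\cite{bss}, which was applied to random vectors in~\cite{sv}. The same potential has recently been used in online inverse optimization~\cite{gupta}. For arbitrary bounded sequences, the sum of $\|\bV^{-1}x\|$ is studied in~\cite{carpentier}, where it is shown that it can grow as $\sqrt T$. What we add is the proof of Lemma~\ref{lem:width}. It uses the second-moment condition of~\cite{improved} to charge the \emph{first} power of $h$ to the \emph{relative} decrease of the trace, which gives a logarithmic sum.

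\vspace{.08in}
\noindent\textbf{Notations.} We write $[N]\triangleq\{1,\dots,N\}$, $[\mathbf A]_i$ for column $i$ of $\mathbf A$, $\|x\|$ for the Euclidean norm, $\|x\|_{\mathbf A}\triangleq\sqrt{x^\top\mathbf Ax}$, and $\preceq$ for the positive semidefinite order. As in~\cite{improved}, $\tO$ hides logarithmic factors and the model constants $m$ and $\kmin$ of Section~\ref{sec:fluct}.

\section{Causal Bandit Model}

\noindent\textbf{Causal graphical model.} The learner knows a directed acyclic graph on $[N]$, numbered in topological order. Node $i$ has parent set $\pa(i)$, of size at most $d$, and is a \emph{root} if this set is empty. Directed paths have at most $L$ edges. A \emph{weight matrix} is an $N\times N$ matrix whose $i$-th column is supported on $\pa(i)$ for every $i$. We regard that column and $\bX_{\pa(i)}$ as vectors in $\R^{\pa(i)}$. The observational model is
\begin{equation}
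\bX=\bB^\top\bX+\beps\ ,
\end{equation}
where $\bB$ is an unknown weight matrix. The noise has known mean $\bnu$ and is exogenous, i.e., its coordinates are independent. It is $1$-sub-Gaussian: $\E e^{\lambda(\epsilon_i-\nu_i)}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.

\vspace{.08in}
\noindent\textbf{Intervention model.} An intervention is a set $a\subseteq[N]$. It replaces the columns of $\bB$ indexed by $a$ with those of a second unknown weight matrix $\bB^*$, producing the matrix $\bB_a$. All columns of $\bB$ and $\bB^*$ have norm at most $1$.

\vspace{.08in}
\noindent\textbf{Causal bandit model.} The reward is $X_N$. For a weight matrix $\Theta$, let $f(\Theta)\triangleq\sum_{\ell=0}^L[\Theta^\ell]_N$. Since $\Theta^{L+1}=0$, this is the last column of $(\bI-\Theta)^{-1}$, and hence
\begin{equation}\label{eq:identity}
X_N=\langle f(\Theta),\bX-\Theta^\top\bX\rangle\quad\text{for all }\bX\in\R^N .
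\end{equation}
In particular, the mean reward under $\bB_a$ is $\mu_a=\langle f(\bB_a),\bnu\rangle$. Let $a^*$ maximize it. In round $t$, the learner chooses $a(t)$ and observes $\bX(t)$. Its expected regret is
\begin{equation}
\E[R(T)]\triangleq T\mu_{a^*}-\sum_{t=1}^T\E[X_N(t)]\ .
\end{equation}

\section{Temporal Model Fluctuations}\label{sec:fluct}

The observation in round $t$ satisfies $\bX(t)=\bD(t)^\top\bX(t)+\beps(t)$, where $\beps(t)$ is a fresh copy of the noise and $\bD(t)=\bB_{a(t)}+\Delta(t)$ is a weight matrix. The deviation $\Delta(t)$ may depend on the past and on $a(t)$. It obeys a known budget $C>0$:
\begin{equation}\label{eq:budget}
\sum_{t=1}^T\|[\Delta(t)]_i\|\le C\quad\text{for all }i\in[N]\ .
\end{equation}
We write $\E_t$ for expectation conditional on everything determined before $\beps(t)$ is drawn, including $a(t)$ and $\bD(t)$.

We use two of the model constants of~\cite{improved}. The first is a bound $m\ge1$ on $|X_N|$ and on each $\|\bX_{\pa(i)}\|$, valid under the nominal and the actual models. The bound on $\|\bX\|$ used in~\cite{improved} qualifies.\footnote{If the algorithm is given a bound $m<1$, keep it in \eqref{eq:beta} and in the proof of Lemma~\ref{lem:conf}, and replace it by $1$ everywhere else.} The second, introduced in~\cite[Appendix~A]{improved}, is a lower bound $\kmin>0$ on the parents' second moments:
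\begin{equation}\label{eq:kappa}
\E_t\big[\bX_{\pa(i)}(t)\bX_{\pa(i)}(t)^\top\big]\succeq\kmin\bI
\end{equation}
for all rounds $t$ and non-root nodes $i$. It is called an \emph{effective} smallest eigenvalue there because the vectors are padded with zeros.

\section{Robust-LCB Algorithm}\label{sec:algo}

We restate the algorithm of~\cite{robust,improved}. At each non-root node $i$ it runs two regressions. One has target $\theta=[\bB]_i$ and is \emph{active} when $i\notin a(t)$. The other has target $\theta=[\bB^*]_i$ and is active when $i\in a(t)$. They follow the same rules, so we describe one and omit its label.

\vspace{.08in}
\noindent\textbf{Robust estimation.} Let $x_t\triangleq\bX_{\pa(i)}(t)$ in active rounds and $x_t\triangleq0$ otherwise. Define
\begin{align}
\bV_t&\triangleq\bI+\sum_{s\le t}w_sx_sx_s^\top ,\quad
\tV_t\triangleq\bI+\sum_{s\le t}w_s^2x_sx_s^\top ,\\
\hat\theta_t&\triangleq\bV_t^{-1}\sum_{s\le t}w_sx_s\big(X_i(s)-\nu_i\big)\ .
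\end{align}

\noindent\textbf{Confidence ellipsoids.} The confidence set $\mcC(t)$ consists of the vectors $\theta'$ in the unit ball of $\R^{\pa(i)}$ that satisfy
\begin{equation}\label{eq:set}
\big\|\bV_{t-1}(\theta'-\hat\theta_{t-1})\big\|_{\tV_{t-1}^{-1}}\le\beta_t\ ,
\end{equation}
where
\begin{equation}\label{eq:beta}
\beta_t\triangleq\sqrt{2\log(2NT)+d\log\Big(1+\frac{m^2t}{dC^2}\Big)}+1+m\ .
\end{equation}
We write $\mcC_{i,a}(t)$ for the set of the regression at node $i$ that intervention $a$ activates.

\vspace{.08in}
\noindent\textbf{Weight designs.} The weights are given by $1/w_t\triangleq C\max\{1,\|x_t\|_{\tV_{t-1}^{-1}}\}$. We use only that $w_t$ is determined by $x_t$ and the past, and that
\begin{equation}\label{eq:weights}
\frac1{Cm}\le w_t\le\frac1C\ ,\qquad w_t\|x_t\|_{\tV_t^{-1}}\le\frac1C\ .
\end{equation}
These inequalities follow from $\bI\preceq\tV_{t-1}\preceq\tV_t$. The formula printed in~\cite{improved} has $\tV_t$ in place of $\tV_{t-1}$. If it is read as an equation for $w_t$, the same properties hold, so our proof covers both readings.

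\vspace{.08in}
\noindent\textbf{Intervention selection.} The algorithm plays a maximizer $a(t)$ of
\begin{equation}\label{eq:ucb}
{\rm UCB}_a(t)\triangleq\max_\Theta\ \langle f(\Theta),\bnu\rangle\ ,
\end{equation}
where $\Theta$ ranges over the weight matrices with $[\Theta]_i\in\mcC_{i,a}(t)$ at every non-root node $i$. If a confidence set is empty, the choice of $a(t)$ is immaterial.

\section{Regret Analysis}

The analysis rests on two lemmas. The first says that the confidence sets are valid.

\begin{lemma}[Estimator concentration]\label{lem:conf}
With probability at least $1-1/T$, the target of every regression lies in its confidence set in every round.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conf}.
\end{proof}

The second says that they are narrow in the observed directions. For a non-root node $i$, define the width
\begin{equation}
\rho_i(t)\triangleq\max_{\theta',\theta''\in\mcC_{i,a(t)}(t)}\big|(\theta'-\theta'')^\top\bX_{\pa(i)}(t)\big|\ ,
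\end{equation}
with $\rho_i(t)\triangleq0$ if the set is empty. Let
\begin{equation}
K\triangleq\frac{4m^2}{\kmin}\log\Big(1+\frac{m^2T}{C}\Big)\ .
\end{equation}

\begin{lemma}[Cumulative estimation error]\label{lem:width}
For every non-root node $i$,
\begin{equation}
\sum_{t=1}^T\E[\rho_i(t)]\le2\beta_T\big(\sqrt{mKT}+KC\big)\ .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

Summing over causal paths gives the main theorem of~\cite{improved}, stated there as Theorem~2.

\begin{theorem}[Regret upper bound]\label{thm:main}
For every budget $C>0$, Robust-LCB satisfies
\begin{multline}\label{eq:main}
\E[R(T)]\le2m\\
+\Big(2\beta_T\big(\sqrt{mKT}+KC\big)+mC\Big)\sum_{\ell=0}^{L-1}d^\ell\ .
\end{multline}
In particular, for $d\ge2$,
\begin{equation}\label{eq:order}
\E[R(T)]\le2m+\tO\Big(d^{L-\frac12}(\sqrt T+C)\Big)\ .
\end{equation}
\end{theorem}
\begin{proof}
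See Appendix~\ref{app:main}.
\end{proof}

The last step of the proof in~\cite{improved} also takes $d\ge2$. For $d=1$, the geometric sum equals $L$ in both papers.

\vspace{.08in}
\noindent\textbf{Comparison of the bounds.} No power of $d$ has been moved into the constants. In place of $\sqrt{mKT}+KC$, the explicit bound in~\cite{improved} has, up to logarithmic and numerical factors,
\[
\frac{m^{3/2}\sqrt{\kappa_{\max}}}{\kmin}\sqrt T+\frac{m^2}{\kmin}C+\text{lower-order terms}\ ,
\]
where $\kappa_{\max}\ge\kmin$ bounds the second moments from above. Under the same convention, our expression is
\[
\frac{m^{3/2}}{\sqrt{\kmin}}\sqrt T+\frac{m^2}{\kmin}C\ .
\]
Its first term hides a factor $\sqrt{\log(1+m^2T/C)}$ that is absent in~\cite{improved}. The term $mC\le\beta_TC$ in~\eqref{eq:main} accounts for the direct effect of the deviations on the reward. A remark at the end of Appendix~\ref{app:main} sharpens~\eqref{eq:order} to $2m+\tO(d^{L/2}\sqrt T+d^{L-\frac12}C)$. Because $m$ and $\kmin$ can vary with the graph, we do not claim that this settles the minimax dependence on $d$.

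\vspace{.08in}
\noindent\textbf{The role of $\kmin$.} Some dependence on $\kmin$ is unavoidable for this algorithm, as a variant of an example in~\cite{carpentier} shows. Take the graph $1\to2$ with no deviations, $C\le T$, and $\beps\equiv(\sqrt{C/T},0)$, so that $\kmin=C/T$. Let the two targets be $1$ and $-1$ in some order. Then $1\le\bV_t\le2$, so for $|\theta'|\le1$ the left side of~\eqref{eq:set} is at most $|\bV_{t-1}\theta'-(\bV_{t-1}-1)\theta|\le3<\beta_t$. All interventions therefore tie in every round. If ties are broken in a fixed order, one of the two instances has regret $2\sqrt{CT}$, which is $2T^{3/4}$ for $C=\sqrt T$.

\section{Conclusion}

The regret bound for Robust-LCB follows from a standard confidence bound, a telescoping sum, and a count of paths. The second-moment condition is used in a single one-round inequality, so there is no need to show that the Gram matrices concentrate or to wait until they do.

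\appendices

\section{Estimator Concentration}\label{app:conf}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We follow~\cite{robust,abbasi}. Fix a regression at node $i$ with target $\theta$, and let $S_t\triangleq\sum_{s\le t}w_sx_s(\epsilon_i(s)-\nu_i)$. Substituting the structural equation of $X_i(s)$ into $\hat\theta_t$ gives
\begin{equation}\label{eq:decomp}
\bV_t(\hat\theta_t-\theta)=S_t-\theta+\sum_{s\le t}w_sx_s\,x_s^\top[\Delta(s)]_i\ .
\end{equation}
We bound the three terms in the $\tV_t^{-1}$-norm. For $s\le t$ we have $\tV_t^{-1}\preceq\tV_s^{-1}\preceq\bI$. Hence the second term has norm at most $1$, and by \eqref{eq:weights} and \eqref{eq:budget} the third has norm at most $\frac mC\sum_s\|[\Delta(s)]_i\|\le m$.

Under $\E_t$, the vector $w_tx_t$ is a function of $\{\epsilon_j(t):j<i\}$, so it is independent of $\epsilon_i(t)$. By sub-Gaussianity, $\exp\big(\lambda^\top S_t-\frac12\lambda^\top(\tV_t-\bI)\lambda\big)$ is a supermartingale for every fixed vector $\lambda$. So is its average over $\lambda\sim\mathcal N(0,\bI)$, which equals
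\[
(\det\tV_t)^{-1/2}\exp\Big(\tfrac12\|S_t\|^2_{\tV_t^{-1}}\Big)\ .
\]
Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Thus, outside an event of probability at most $1/(2NT)$, for all $t$,
\[
\|S_t\|^2_{\tV_t^{-1}}\le2\log(2NT)+\log\det\tV_t\ .
\]
The dimension is at most $d$ and $\tr(\tV_t-\bI)\le m^2t/C^2$, so the AM--GM inequality gives $\det\tV_t\le(1+m^2t/(dC^2))^d$. Therefore \eqref{eq:decomp} has norm at most $\beta_t\le\beta_{t+1}$, that is, $\theta\in\mcC(t+1)$ for all $t\ge0$. A union bound over at most $2N$ regressions finishes the proof.
\end{proof}

\section{Cumulative Estimation Error}\label{app:width}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Fix one of the two regressions at node $i$, and define
\[
u_t\triangleq\tr\bV_t^{-1},\quad g_t\triangleq\|\bV_{t-1}^{-1}x_t\|,\quad h_t\triangleq\min\{1,g_t/C\}\ .
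\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
x_t^\top\bV_{t-1}^{-1}x_t\le mg_t\ .
\end{equation}

\noindent\textbf{Bounding the width by $h_t$.} We claim that in an active round
\begin{equation}\label{eq:pointwise}
\rho_i(t)\le2\beta_T\big(Ch_t+\sqrt{mh_t}\big)\ .
\end{equation}
If $h_t=1$, this follows from $\rho_i(t)\le2m\le2\beta_T$. Otherwise $g_t=Ch_t$. Since $w_s\le1/C$, we have $\tV_{t-1}\preceq\bI+\bV_{t-1}/C$. Hence \eqref{eq:set}, the Cauchy--Schwarz inequality, and \eqref{eq:cs} give
\[
\rho_i(t)\le2\beta_T\|\bV_{t-1}^{-1}x_t\|_{\tV_{t-1}}\le2\beta_T\sqrt{g_t^2+mg_t/C}\ ,
\]
which implies \eqref{eq:pointwise}.

\vspace{.08in}
\noindent\textbf{Bounding the sum of $h_t$.} The Sherman--Morrison formula, followed by $1/w_t\le Cm$ and \eqref{eq:cs}, gives
\begin{equation}\label{eq:drop}
u_{t-1}-u_t=\frac{g_t^2}{\frac1{w_t}+x_t^\top\bV_{t-1}^{-1}x_t}
\ge\frac{g_t^2}{m(C+g_t)}\ge\frac{g_th_t}{2m}\ .
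\end{equation}
Whether round $t$ is active is known under $\E_t$. If it is, then \eqref{eq:kappa} and \eqref{eq:cs} give
\begin{equation}\label{eq:excite}
\kmin u_{t-1}\le\E_t\big[x_t^\top\bV_{t-1}^{-1}x_t\big]\le m\,\E_t[g_t]\ .
\end{equation}
Moreover, $h_t=\phi(g_t)$ for a nondecreasing function $\phi$, so $\E_t[g_t]\,\E_t[h_t]\le\E_t[g_th_t]$. This is Chebyshev's association inequality, obtained by averaging $(g_t-\E_tg_t)(\phi(g_t)-\phi(\E_tg_t))\ge0$. Combining it with \eqref{eq:excite} and \eqref{eq:drop},
\[
\kmin u_{t-1}\E_t[h_t]\le m\,\E_t[g_th_t]\le2m^2\,\E_t[u_{t-1}-u_t]\ .
\]
Divide by $\kmin u_{t-1}$ and use $1-y\le-\log y$ to get
\begin{equation}
\E_t[h_t]\le\frac{2m^2}{\kmin}\,\E_t\big[\log u_{t-1}-\log u_t\big]\ .
\end{equation}
This also holds in inactive rounds, where both sides vanish. Summing over $t$ and using $\bV_T\preceq(1+m^2T/C)\bI$, we obtain
\begin{equation}\label{eq:telescope}
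\sum_{t=1}^T\E[h_t]\le\frac{2m^2}{\kmin}\,\E\Big[\log\frac{u_0}{u_T}\Big]\le\frac K2\ .
\end{equation}

Finally, let $H_i(t)$ be the value of $h_t$ for the regression at node $i$ that is active in round $t$. Adding \eqref{eq:telescope} for the two regressions gives $\sum_t\E[H_i(t)]\le K$. The Cauchy--Schwarz inequality then gives $\sum_t\E\sqrt{H_i(t)}\le\sqrt{KT}$. Summing \eqref{eq:pointwise} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mcE_t$ be the event that every target lies in its confidence set in round $t$. It is determined by the first $t-1$ rounds, and it fails with probability at most $1/T$ by Lemma~\ref{lem:conf}. A round costs at most $2m$, so the rounds in which $\mcE_t$ fails contribute at most $2m$ to $\E[R(T)]$.

On $\mcE_t$, let $\Theta=\Theta(t)$ attain ${\rm UCB}_{a(t)}(t)$. Since $\bB_{a^*}$ is feasible in \eqref{eq:ucb} for $a=a^*$,
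\[
\mu_{a^*}\le\langle f(\Theta),\bnu\rangle=\E_t\big\langle f(\Theta),\bX(t)-\bD(t)^\top\bX(t)\big\rangle\ .
\]
Subtracting \eqref{eq:identity} gives
\begin{equation}\label{eq:round}
\mu_{a^*}-\E_t[X_N(t)]\le\E_t\big\langle f(\Theta),(\Theta-\bD(t))^\top\bX(t)\big\rangle\ .
\end{equation}
Coordinate $i$ of $(\Theta-\bD(t))^\top\bX(t)$ is zero if $i$ is a root. Otherwise, both $[\Theta]_i$ and $[\bB_{a(t)}]_i$ lie in $\mcC_{i,a(t)}(t)$, so its absolute value is at most
\[
r_i(t)\triangleq\rho_i(t)+m\|[\Delta(t)]_i\|\ .
\]
Coordinate $i$ of $f(\Theta)$ is $\sum_\pi\Theta_\pi$, where $\pi$ runs over the directed paths from $i$ to $N$ and $\Theta_\pi$ is the product of the entries of $\Theta$ along $\pi$. The path with no edges has product $1$.

Let $\Pi_\ell$ be the set of paths $\pi$ with $\ell$ edges that end at $N$ and start at a non-root node, denoted $i(\pi)$. Then $|\Pi_\ell|\le d^\ell$. Also, $\Pi_L$ is empty, because such a path could be extended backward. The right side of \eqref{eq:round} is therefore at most
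\begin{equation}\label{eq:paths}
\sum_{\ell=0}^{L-1}\sum_{\pi\in\Pi_\ell}|\Theta_\pi|\,\E_t\big[r_{i(\pi)}(t)\big]\ .
\end{equation}
Bound $|\Theta_\pi|$ by $1$, take expectations, and sum over $t$. By Lemma~\ref{lem:width} and \eqref{eq:budget}, each path contributes at most $2\beta_T(\sqrt{mKT}+KC)+mC$. This proves \eqref{eq:main}. Since $\beta_T=\tO(\sqrt d)$, $K=\tO(1)$, and $\sum_{\ell<L}d^\ell\le2d^{L-1}$ for $d\ge2$, \eqref{eq:order} follows. \qed

\vspace{.08in}
\noindent\textbf{Remark (a sharper $\sqrt T$ term).} Set $\Theta(t)=0$ outside $\mcE_t$. Extending a path $\pi$ backward by one edge in all possible ways gives squared products that sum to $\Theta_\pi^2\|[\Theta]_{i(\pi)}\|^2\le\Theta_\pi^2$. By induction, $\sum_{\pi\in\Pi_\ell}\Theta_\pi^2\le1$. The Cauchy--Schwarz inequality over rounds and paths now gives
\[
\E\sum_{t=1}^T\sum_{\pi\in\Pi_\ell}|\Theta_\pi(t)|\sqrt{H_{i(\pi)}(t)}\le\sqrt{T\,d^\ell K}\ .
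\]
Using this in \eqref{eq:paths} for the square-root term of \eqref{eq:pointwise} reduces the multiplier of $2\beta_T\sqrt{mKT}$ in \eqref{eq:main} to $\sum_{\ell<L}d^{\ell/2}$. For $d\ge2$, the regret is then at most $2m+\tO(d^{L/2}\sqrt T+d^{L-\frac12}C)$.

\end{document}
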